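# Reinforcement Learning Under Additive Noise of Unknown Law With a Self-Calibrated Influence Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study reinforcement learning (RL) in which random rewards are contaminated by independent additive noise of unknown law. The noise may be skewed and may have no mean. When it has a finite $p$-th moment with $p\in(1,2]$, the standard guarantees are of order $T^{1/p}$ and rely on knowing $p$. We show that both the rate and the knowledge can be avoided. For bounded rewards and every tail index $p\in[0,2]$, the minimax regret in episodic problems of fixed size has the exact order $\sqrt T(\log T/\log\log T)^{1-p/2}$. The order is $\sqrt T(\log T)^{1-p/2}$ for sub-exponential rewards, and $T^{(q+1-p)/(2q-p)}$ for rewards with $q>\max\{1,p\}$ moments. The upper bounds use no information about the noise, while the lower bounds hold for agents that know its law. The main tool is an influence function calibrated on the agent's own past observations. It also lets RL algorithms for bounded rewards run unchanged under an arbitrary noise law, at the cost of one logarithmic factor.

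**INDEX TERMS** Reinforcement learning, heavy-tailed noise, minimax regret, deconvolution.

## I. INTRODUCTION

Most regret guarantees in RL assume bounded or sub-Gaussian rewards [7], [9]. If rewards only have a moment of order $p\in(1,2]$, robust mean estimators give regret of order $T^{1/p}$ [8], [13], but they must be tuned to the tails. Park and Lee [18] set out to remove this need for prior knowledge. Their estimator and bonuses do not contain the moment bound, although they still contain $p$, and their rate remains $T^{1/p}$.

If every state-action pair may have its own unknown tail, that goal is out of reach. The rate $T^{1/p}$ cannot be improved [8], and ignorance of the tail parameters has a polynomial cost [17], [20]. Both facts are proved by hiding a rare, very large reward in a single action.

The experiments of [18] have more structure. Each pair has its own random reward, and noise from one fixed law is added to every observation. We determine the minimax regret of this model. It is not a location model, because reward laws may differ in shape, so medians and trimmed means can rank actions wrongly. Our answer, for noise with tail index $p\in[0,2]$, is the following. Every probability law has tail index $0$.

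| Law of the uncontaminated rewards | Minimax regret |
|---|---|
| bounded | $\sqrt T\,(\log T/\log\log T)^{1-p/2}$ |
| sub-exponential | $\sqrt T\,(\log T)^{1-p/2}$ |
| finite $q$-th moment, $q>\max\{1,p\}$ | $T^{(q+1-p)/(2q-p)}$ |

**TABLE 1.** Exact orders in $T$ for episodic problems of fixed size (Corollary 2).

Each order is the same whether the agent knows the noise law completely or knows nothing about it. For light-tailed rewards, even noise without any moment costs only a logarithm, and this cost cannot be removed.

The last two upper bounds come from a reduction. A filter transforms the observed rewards and passes them to an existing RL algorithm, which may be model-based or model-free. The filter needs no samples of pure noise and no extra exploration.

## II. RELATED WORK

Bubeck et al. [8] established the rate $T^{1/p}$ for heavy-tailed bandits, and Wei and Srivastava [11] attained it without logarithmic factors. Lee et al. [10] introduced the $p$-robust estimator used in [18]. For Markov decision processes (MDPs), Zhuang and Sui [13] gave robust versions of UCRL2 [7] and Q-learning [9]. Later work covers linear MDPs [16] and adversarial losses [19], again with worst-case rate $T^{1/p}$.

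Genalti et al. [17] proved that adaptation to unknown tail parameters is not free, and Genalti and Metelli [20] determined the resulting trade-offs. Do and Nguyen [21] study the classes of reward laws on which adaptation is possible. Zhong et al. [12] treat linear bandits whose noise has no mean, assuming symmetry about the true payoff.

The closest observation model that we know of is that of Diakonikolas et al. [15], in stochastic optimization. They estimate the difference of the means of two finite-variance laws seen through a common noise that has an atom. Their sample bound is exponential in the inverse accuracy, and it covers atoms of any fixed mass. We describe the noise by its scale and tail index, allow adaptively collected data, and obtain matching upper and lower bounds.

## III. PROBLEM FORMULATION

An MDP has $S$ states, $A\ge2$ actions, an unknown transition kernel, and unknown reward laws $\nu_{s,a}$ with means $r(s,a)$. At step $t$ the reward $X_t\sim\nu_{s_t,a_t}$ is drawn. The agent observes the next state and

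$$Y_t=X_t+\xi_t. \tag{1}$$

Here $\xi_t$ has an unknown law $F$ and is independent of the past, the current action, $X_t$ and the next state. The regret is

$$\mathcal R_T=T\rho^*-\sum_{t=1}^T r(s_t,a_t).$$

We consider two settings.

- In a *communicating* MDP of diameter $D$, $\rho^*$ is the optimal average reward, and we put $H=1$.
- In an *episodic* MDP, there are $K$ episodes of length $H$ from a fixed state $s_1$. Then $T=KH$ and $\rho^*=V_1^*(s_1)/H$. Rewards and transitions may depend on the step within the episode.

All policies receive the same noise, so this regret is meaningful even if $F$ has no mean. If $F$ has a mean, it is the usual regret for the observed rewards.

The agent knows a class containing the reward laws:

- $\mathcal C_q$, for $1<q<\infty$, consists of the laws with $\mathbb E|X|^q\le1$.
- $\mathcal C_\infty$ consists of the sub-exponential laws with $\mathbb E|X|^l\le l!/2$ for all integers $l\ge2$.
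- $\mathcal C_{\rm b}\subset\mathcal C_\infty$ consists of the laws on $[-1,1]$.

Put $\bar q=\min\{q,2\}$. In every case $\mathbb E|X|^{\bar q}\le1$, so $n$ steps cost at most $2n$ regret. Up to scaling, the model of [13] is the case $q\le2$, $F=\delta_0$.

*Definition 1 (Tail index):* Let $0\le p\le2$ and $\sigma\ge1$. We write $F\in\mathcal F(p,\sigma)$ if independent $\xi,\xi'\sim F$ satisfy

$$\mathbb E\min\Big\{1,\frac{(\xi-\xi')^2}{x^2}\Big\}\le\frac18\Big(\frac\sigma x\Big)^p\quad\text{for all }x\ge\sigma. \tag{2}$$

By dominated convergence, every law belongs to $\mathcal F(0,\sigma)$ for some $\sigma$. For $p>0$, the condition $\mathbb E|\xi|^p\le\sigma^p/32$ implies (2). The agent is never given $p$ or $\sigma$.

We write $\phi_\nu(\theta)=\int e^{i\theta x}\nu(dx)$ for the characteristic function of $\nu$, and $\mu(\nu)$ for its mean. The constants $c,C$ are absolute, and $C_q$ depends only on $q$.

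## IV. METHOD

The noise cancels from a ratio of characteristic functions:

$$\frac{\phi_{\nu*F}}{\phi_{\bar\nu*F}}=\frac{\phi_\nu}{\phi_{\bar\nu}}.$$

The derivative of this ratio at zero is $i(\mu(\nu)-\mu(\bar\nu))$. We take $\bar\nu$ to be the average reward law in the agent's past, which shifts all mean rewards by one harmless constant. A difference quotient at a very low frequency has a large variance. We therefore extrapolate from several higher frequencies, with weights whose absolute sum stays bounded.

*Definition 2 (Self-calibrated influence function):* Let $k\ge1$, $m=3k$, and $f(z)=\max\{-1,\min\{1,3-6z\}\}$. Define $c_0,\dots,c_m$ by

$$Q(z)=\sum_{l=0}^m f(l/m)\binom ml z^l(1-z)^{m-l},\qquad Q\big(\sin^2(x/2)\big)=\sum_{j=0}^m c_j\cos jx.$$

For $\omega>0$ and a complex function $h$, let

$$\mathcal D_\omega h=\sum_{j=1}^m c_j\frac{\operatorname{Im}h(j\omega)}{j\omega},\qquad \|h\|_\omega=\sum_{j=1}^m|c_j|\frac{|h(j\omega)|}{j\omega}.$$

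Given an empirical characteristic function $\hat\phi$, that is, the average of $e^{i\theta Y_t}$ over a block of observations, define

$$\psi(y)=\sum_{j=1}^m\frac{c_j}{j\omega}\operatorname{Im}\frac{e^{ij\omega y}}{\hat\phi(j\omega)}. \tag{3}$$

*Definition 3 (Admissible frequency):* Let $\hat\phi_1$ be the empirical characteristic function of $n/4$ observations. A number $\omega\in\{2^{-1},2^{-2},\dots\}$ is a *candidate* if

$$\omega^{\bar q}\ge10^5(\log n)/n\quad\text{and}\quad m\omega\le1/8.$$

It is *admissible* if, in addition, $|\hat\phi_1(j\omega)|\ge2/3$ for all $1\le j\le m$. We put

$$\hat\sigma(\omega)=\omega^{-1}\big(1-|\hat\phi_1(\omega)|^2+2\omega^{\bar q}\big)^{1/2}.$$

The transformed rewards are passed to a base algorithm for rewards with a known second moment.

*Assumption 1 (Base algorithm):* There are nondecreasing sequences $\alpha_n\ge0$ and $\beta_n\ge1$ with the following property. Suppose that the base algorithm is given $n$ and $v\ge1$, and that all rewards have means in $[-3,3]$ and second moments at most $v$. Then, from any initial state, its expected regret after any multiple of $H$ steps up to $n$ is at most $(\alpha_n+\beta_n\sqrt v)\sqrt n$.

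Published results provide three examples.

1. Heavy-UCRL2 in the finite-variance case [13, Thm. 1] has $\alpha_n=O(DS\sqrt{A\log n})$ and $\beta_n=O(\sqrt{SA\log(SAn)})$.
2. Heavy-Q-learning [13, Thm. 4], applied to shifted and rescaled rewards, has $\alpha_n=0$ and $\beta_n=\tilde O(H^2\sqrt{SA})$.
3. Robust MOSS [11] has regret $O(\sqrt{vdK})$ over $K$ rounds with $d$ arms of second moment at most $v$. Taking the $A^{SH}$ deterministic policies of an episodic MDP as arms gives $\alpha_n=0$ and $\beta_n=O(\sqrt{HA^{SH}})$, with no logarithm.

---

**Algorithm 1** Self-Calibrated RL

**Input:** $q\in(1,\infty]$ and a base algorithm.

For epochs $\ell=0,1,2,\dots$ of length $n=2^\ell H$:

1. If $\ell<2$, act arbitrarily for this epoch.
2. Set $k=\lceil q\rceil$ if $q<\infty$, and $k=\lceil\log n\rceil$ otherwise.
3. Compute $\hat\phi_1$ from epoch $\ell-2$ and $\hat\phi_2$ from epoch $\ell-1$.
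4. Choose an admissible $\omega$ minimizing $\Psi(\omega)=\beta_n\hat\sigma(\omega)/\sqrt n+\omega^{q-1}$, where $\omega^\infty=0$.
5. If there is none, or if $|\hat\phi_2(j\omega)|<1/2$ for some $j\le m$, act arbitrarily for this epoch.
6. Otherwise, form $\psi$ from $\hat\phi_2$ by (3). Run a new copy of the base algorithm on the rewards $\psi(Y_t)$, with $v=800\hat\sigma(\omega)^2$.

---

A second algorithm gains the factor $\log\log T$ for bounded rewards.

---

**Algorithm 2** Cross-Convolution Elimination

**Input:** the number $K$ of episodes.

1. Treat the $d=A^{SH}$ deterministic policies as arms, all initially active. From each episode keep one observation, taken at a uniformly random step.
2. Let $k\ge1$ be the least integer with $(2k)!\ge K$, and put $N_l=2^l\lceil\sqrt K\rceil$.
3. Play one arm $N_0$ times. Apply Definition 3 with $n=4N_0$ and $\bar q=2$. Choose an admissible $\omega$ minimizing $\hat\sigma(\omega)$, and call the minimum $\hat\sigma$. If there is none, act arbitrarily.
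4. For phases $l=0,1,\dots$, until the episodes run out:
   - Play each active arm $a$ for $N_l$ episodes, obtaining the empirical characteristic function $\hat\phi_a$. Fix an active arm $b$.
   - For each active $a$, find $\tilde\nu,\tilde\nu'\in\mathcal C_{\rm b}$ minimizing $\|\hat\phi_a\phi_{\tilde\nu'}-\hat\phi_b\phi_{\tilde\nu}\|_\omega$. Put $\hat g_a=\mu(\tilde\nu)-\mu(\tilde\nu')$.
   - Remove every $a$ with $\hat g_a<\max_{a'}\hat g_{a'}-\tau_l$, where $\tau_l=\hat\sigma K^{1/4}N_l^{-3/4}$.

---

The minimization in step 4 is convex, and its minimum is attained by weak compactness.

### A. COMPARISON WITH THE $p$-ROBUST ESTIMATOR [10], [18]

The algorithms of [18] also pass rewards through an influence function, but its shape is fixed in advance. A fixed function $\psi$ replaces the mean of $X$ by the mean of $g(X)$, where $g(x)=\mathbb E\psi(x+\xi)$ is unknown and generally nonlinear. The resulting bias is reduced by letting the scale of $\psi$ grow polynomially, which increases the variance. The function (3) is fitted so that $g$ is almost affine. For light-tailed rewards, a logarithmic scale then suffices.

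### B. COMPARISON WITH DECONVOLUTION [2], [3], [5], [14]

Division by an estimated characteristic function is classical when a sample of pure noise is available [3]. Extrapolation from low frequencies is used for density deconvolution in [5] and [14], where the scale $\log n/\log\log n$ also appears. Band-limited noise is used for lower bounds in [14]. The criterion in Algorithm 2 adapts the cross-relation method of blind channel identification [2], and phased elimination is standard [6]. Our weights are a form of Richardson extrapolation. Their bounded absolute sum is what yields exact orders.

## V. REGRET ANALYSIS

For $q<\infty$, put

$$\gamma=\frac{q-1}{2q-p}.$$

*Theorem 1 (Regret of Algorithm 1):* Let the reward laws belong to $\mathcal C_q$, and let Assumption 1 hold. The following bounds hold for all $0\le p\le\bar q$, $\sigma\ge1$, $F\in\mathcal F(p,\sigma)$ and $T\ge3$. Put $E_T=\sigma^2\log^3T+H$. If $q=\infty$, then

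$$\mathbb E\mathcal R_T\le C\Big[\alpha_T\sqrt T+\beta_T\sigma\sqrt T(\log T)^{1-p/2}+E_T\Big]. \tag{4}$$

If $q<\infty$, then

$$\mathbb E\mathcal R_T\le C_q\Big[(\beta_T^2\sigma^p)^\gamma T^{1-\gamma}+(\alpha_T+\beta_T\sigma)\sqrt T+T^{1/q}\log T+E_T\Big]. \tag{5}$$

Appendix A contains the proof. For $1<p<\bar q$, the exponent $1-\gamma$ is strictly smaller than the exponent $1/p$ of [13] and [18]. For $p=q\le2$ it equals $1/q$, so the usual rate is recovered up to logarithms when there is no added noise. With Heavy-UCRL2 as the base and $p<\bar q$, the leading term is $\tilde O((\sigma^pSA)^\gamma T^{1-\gamma})$. It does not involve the diameter.

*Corollary 1 (Algorithms for bounded rewards):* Let the reward laws belong to $\mathcal C_\infty$. Take any base algorithm whose expected regret for rewards in $[0,1]$ is at most $R(n)\ge0$ at all times up to $n$. In Algorithm 1, choose the largest admissible $\omega$ and give the base algorithm the rewards $\frac12+\frac\omega{16}\psi(Y_t)$. Then, for every $F\in\mathcal F(0,\sigma)$,

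$$\mathbb E\mathcal R_T\le C\sigma\log T\Big(\sqrt T+\sum_{\ell:\,2^\ell H\le T}R(2^\ell H)\Big)+CE_T.$$

The proof is in Appendix B. Thus the original UCRL2 [7] and Q-learning [9] have regret $\tilde O(\sqrt T)$ under every noise law once their inputs are filtered. The filter stores $O(\log^2T)$ running sums, so a model-free algorithm stays model-free. The analysis of the filter uses neither finiteness of the state space nor stationarity of the reward laws.

*Theorem 2 (Regret of Algorithm 2):* Consider an episodic MDP with reward laws in $\mathcal C_{\rm b}$. For all $0\le p\le2$, $F\in\mathcal F(p,\sigma)$ and $K\ge K_0(\sigma)$,

$$\mathbb E\mathcal R_T\le CHd^{5/4}\sigma\sqrt K\Big(\frac{\log K}{\log\log K}\Big)^{1-p/2},\qquad d=A^{SH}.$$

The proof is in Appendix C. The constant is exponential in $SH$, so this theorem serves to identify the order in $T$. Theorem 1 gives polynomial dependence on the size of the MDP, with a larger logarithmic factor.

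*Theorem 3 (Lower bound for known noise):* There are absolute constants $c,\sigma_0$ such that the following holds. Fix a reward class, $0\le p\le2$ and $\sigma\ge\sigma_0$. Let $S$ divide $T$, and let $N=T/(SA)$ be sufficiently large in terms of $p,q,\sigma$. Then there is $F\in\mathcal F(p,\sigma)$ such that every algorithm, even one that knows $F$ and the transitions, satisfies on some communicating MDP

$$\mathbb E\mathcal R_T\ge c\cdot\begin{cases}(\sigma^pSA)^\gamma\,T^{1-\gamma}&\text{for }\mathcal C_q,\ q<\infty,\\ \sqrt{\sigma^pSAT}\,(\log N)^{1-p/2}&\text{for }\mathcal C_\infty,\\ \sqrt{\sigma^pSAT}\,(\log N/\log\log N)^{1-p/2}&\text{for }\mathcal C_{\rm b}.\end{cases} \tag{6}$$

The bounds with $S=1$ also hold for episodic MDPs of any size.

Moreover, let $0<p<2$, and let $G$ be any fixed law whose density is comparable to $(1+|x|)^{-1-p}$ on $\mathbb R$ or on $[0,\infty)$. Then the first two orders hold for $F=G$, and the third holds for the convolution of $G$ with a fixed density. The constants then depend on $G$.

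The proof is in Appendix D. The last statement shows that the first two orders already occur for Cauchy noise, and for Student and Pareto noise of index $p$.

*Corollary 2 (Minimax regret):* Fix $S,A,H$, $p\in[0,2]$ and $\sigma\ge\sigma_0$. The minimax regret over episodic MDPs and $F\in\mathcal F(p,\sigma)$ has the orders in Table 1. They are attained without knowledge of $F$, $p$ or $\sigma$, and knowledge of $F$ does not improve them.

*Proof:* The upper bounds follow from Theorem 2 and from Theorem 1 with the third base algorithm. For $p<q$ we have $1-\gamma>1/q$ and $1-\gamma\ge1/2$, so the first term of (5) dominates. The lower bounds follow from Theorem 3. $\square$

## VI. CONCLUSION

We determined the minimax regret of RL with additive noise of a common unknown law, and showed that knowledge of this law does not change its order. For light-tailed rewards, such noise costs at most a logarithmic factor. The polynomial costs found in earlier work come from tails that depend on the state and action.

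The reward class must still be known, as the results of [17] and [20] require even when $F=\delta_0$. Our exact orders use algorithms that enumerate policies, and the efficient versions match them up to logarithmic factors. We have not optimized the constants or run experiments. Noise that is dependent over time is not covered.

## APPENDIX A
### PROOF OF THEOREM 1

We first show that the chosen frequency is reliable, then bound the mean and variance of the transformed reward, and finally sum over epochs. Lemmas 4–6 are proved in Appendix E.

Fix an epoch $\ell\ge2$ of length $n$. Let $\nu_t$ be the law of $X_t$ given the history and the current action. For $e=1,2$, let $\bar\nu_e$ be the average of $\nu_t$ over the steps that define $\hat\phi_e$. It belongs to $\mathcal C_q$ by convexity. Define

$$\Delta_e=\hat\phi_e-\phi_{\bar\nu_e}\phi_F,\qquad u(\theta)=1-|\phi_F(\theta)|^2+2\theta^{\bar q}.$$

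Let $\mathcal G_e$ be the event that $|\Delta_e(j\omega)|\le u(j\omega)/32$ for all candidates $\omega$ and all $1\le j\le m$.

### A. CHOICE OF THE FREQUENCY

*Lemma 1:* Each $\mathcal G_e$ fails with probability at most $1/(2n)$. On $\mathcal G_1$ the following hold.

1. Every candidate satisfies $u(\omega)/2\le\omega^2\hat\sigma(\omega)^2\le3u(\omega)$.
2. Every admissible $\omega$ satisfies $|\phi_F(j\omega)|\ge0.62$ for $j\le m$. If $\mathcal G_2$ also holds, then $|\hat\phi_2(j\omega)|\ge1/2$.
3. Every candidate with $m\omega\le1/\sigma$ is admissible and satisfies $\hat\sigma(\omega)\le3\sigma^{p/2}\omega^{p/2-1}$.

*Proof:* Fix $\theta=j\omega$. The variables $e^{i\theta Y_t}-\phi_{\nu_t}(\theta)\phi_F(\theta)$ are martingale differences bounded by $2$. Their conditional variances are at most $u(\theta)$, by Lemma 4.

Freedman's inequality [1] states that a real martingale with increments bounded by $2$ and total conditional variance at most $V$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+4x/3))$. Apply it to the real and imaginary parts, with deviation $u(\theta)/64$ for each average. There are at least $n/4$ terms and $u(\theta)\ge2\cdot10^5(\log n)/n$. Hence

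$$\mathbb P\big(|\Delta_e(\theta)|>u(\theta)/32\big)\le4\exp\Big(-\frac{n\,u(\theta)}{4\cdot8300}\Big)\le4n^{-6}.$$

All these frequencies are multiples of the smallest candidate, which is at least $1/n$. There are therefore at most $n$ of them, and a union bound gives the first claim.

For item 1, the numbers $|\hat\phi_1|^2$ and $|\phi_{\bar\nu_1}\phi_F|^2$ differ by at most $u/16$. Also,

$$1-|\phi_F|^2\le1-|\phi_{\bar\nu_1}\phi_F|^2\le u.$$

Adding $2\omega^{\bar q}\le u(\omega)$ gives both inequalities.

For $\theta\le1/8$ we have $u(\theta)/32<0.04$ and $|\phi_{\bar\nu_e}(\theta)|\ge7/8$. Item 2 follows from $2/3-0.04>0.62$ and $\frac78\cdot0.62-0.04>1/2$.

For item 3, Lemma 4 gives $|\hat\phi_1(j\omega)|\ge\frac78\cdot\frac{\sqrt3}2-0.04>2/3$ and $u(\omega)\le3(\sigma\omega)^p$. Now apply item 1. $\square$

### B. THE TRANSFORMED REWARD

*Lemma 2:* On $\mathcal G_1\cap\mathcal G_2$, let $\omega$ be admissible and let $\psi$ be formed from $\hat\phi_2$. Then $|\psi|\le8/\omega$. For every $\nu\in\mathcal C_q$, a fresh $Y\sim\nu*F$ satisfies

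$$\mathbb E\psi(Y)^2\le800\hat\sigma(\omega)^2,\qquad \big|\mathbb E\psi(Y)-\mu(\nu)+\mu(\bar\nu_2)\big|\le\varepsilon,$$

where $\varepsilon=3\|\Delta_2\|_\omega+C_q(\omega^{q-1}+1/n)$.

*Proof:* The bound on $|\psi|$ follows from $|\hat\phi_2(j\omega)|\ge1/2$ and $\sum_j|c_j|\le4$ (Lemma 5).

Subtracting $\hat\phi_2(j\omega)$ from each numerator in (3) does not change the imaginary part. For $\theta=j\omega$, Lemma 4 and the inequality $u(\theta)\ge2\theta^2$ give

$$\begin{aligned}\big(\mathbb E|e^{i\theta Y}-\hat\phi_2(\theta)|^2\big)^{1/2}&\le\sqrt{u(\theta)}+|\phi_\nu(\theta)-\phi_{\bar\nu_2}(\theta)|+|\Delta_2(\theta)|\\&\le\sqrt{u(\theta)}+2\theta+u(\theta)/32\le\tfrac52\,j\sqrt{u(\omega)}.\end{aligned}$$

By Minkowski's inequality, $(\mathbb E\psi(Y)^2)^{1/2}\le20\sqrt{u(\omega)}/\omega$. Item 1 of Lemma 1 gives the bound on the second moment.

For the mean, put $h=\phi_\nu/\phi_{\bar\nu_2}$. Then

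$$\mathbb E\psi(Y)=\mathcal D_\omega\Big(\frac{\phi_\nu\phi_F}{\hat\phi_2}\Big)=\mathcal D_\omega h-\mathcal D_\omega\Big(\frac{h\Delta_2}{\hat\phi_2}\Big).$$

At the frequencies used, $|h/\hat\phi_2|\le16/7$. The last term is therefore at most $3\|\Delta_2\|_\omega$ in absolute value. Lemma 6 controls $\mathcal D_\omega h$, with $4^{-k}\le1/n$ when $q=\infty$. $\square$

### C. COMBINING THE EPOCHS

Suppose that all mean rewards are shifted by a common constant and then perturbed by at most $\varepsilon$. Then $\rho^*$ changes in the same way, and the regret of any $n$ steps changes by at most $2n\varepsilon$.

Condition on the history before the epoch. Suppose that $\mathcal G_1\cap\mathcal G_2$ holds and that an admissible frequency exists. Then $\psi$ is fixed, and the base algorithm faces an MDP with the original transitions and rewards $\psi(Y_t)$. If $\varepsilon\le1$, Lemma 2 shows that Assumption 1 applies. The conditional expected regret of the epoch is then at most

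$$\big(\alpha_n+30\beta_n\hat\sigma(\omega)\big)\sqrt n+2n\varepsilon. \tag{7}$$

If $\varepsilon>1$, this bound holds trivially.

The frequency $\omega$ and the event $\mathcal G_1$ are determined before epoch $\ell-1$ starts. Given the history at that time, orthogonality of martingale differences and Lemma 4 give, on $\mathcal G_1$,

$$\mathbb E\|\Delta_2\|_\omega\le\sum_j\frac{|c_j|}{j\omega}\sqrt{\frac{2u(j\omega)}n}\le\frac4\omega\sqrt{\frac{2u(\omega)}n}\le\frac{8\hat\sigma(\omega)}{\sqrt n}. \tag{8}$$

Put

$$\omega_-=(10^5(\log n)/n)^{1/\bar q},\qquad\omega_+=1/(8m\sigma).$$

Every epoch that starts by time $T$ has $n\le T$. If $2\omega_->\omega_+$, then $n\le C_q\sigma^2\log^3T$. These short epochs and the first two epochs together cost at most $C_qE_T$.

In every other epoch, each power of two $\omega'\in[\omega_-,\omega_+]$ is admissible on $\mathcal G_1$, so $\Psi(\omega)\le\Psi(\omega')$. The failure of $\mathcal G_1\cap\mathcal G_2$ costs at most $2$ in expectation. By (7), (8) and Lemma 1, the expected regret of the epoch is at most

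$$\alpha_n\sqrt n+C_q\Big[\beta_n\sqrt n\,\sigma^{p/2}(\omega')^{p/2-1}+n(\omega')^{q-1}+1\Big]. \tag{9}$$

If $q=\infty$, round $\omega_+$ down to a power of two. The bracket in (9) is then at most $C\beta_n\sigma\sqrt n(\log n)^{1-p/2}$.

If $q<\infty$, the first two terms in the bracket are equal at $\omega_*=(\beta_n^2\sigma^p/n)^{1/(2q-p)}$. Project $\omega_*$ onto $[2\omega_-,\omega_+]$ and round down to a power of two. This gives

$$\tfrac12\min\{\omega_*,\omega_+\}\le\omega'\le\max\{\omega_*,2\omega_-\}.$$

The bracket is then at most

$$C_q\big[n\omega_*^{q-1}+\beta_n\sigma\sqrt n+n\omega_-^{q-1}\big]\le C_q\big[(\beta_n^2\sigma^p)^\gamma n^{1-\gamma}+\beta_n\sigma\sqrt n+n^{1/q}\log n\big],$$

where we used $(q-1)/\bar q\ge1-1/q$. Summing over the geometric sequence of epoch lengths proves (4) and (5). $\square$

## APPENDIX B
### PROOF OF COROLLARY 1

The rescaled rewards lie in $[0,1]$ because $|\psi|\le8/\omega$. The argument for (7) bounds the conditional regret of an epoch by $16R(n)/\omega+2n\varepsilon$.

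Outside the short epochs, item 3 of Lemma 1 shows that the largest admissible frequency satisfies $1/\omega\le16m\sigma\le C\sigma\log n$. Since $\hat\sigma(\omega)\le2/\omega$, inequality (8) bounds the expected contribution of $2n\varepsilon$ by $C\sigma\sqrt n\log n$. Short epochs and failure events are treated as in Appendix A. Summing over epochs gives the claim. $\square$

## APPENDIX C
### PROOF OF THEOREM 2

The observation kept from arm $a$ has law $\nu_a*F$, where $\nu_a\in\mathcal C_{\rm b}$. Its mean parameter $\mu_a=\mu(\nu_a)$ is the value of policy $a$ divided by $H$. It suffices to bound the regret of this bandit and multiply by $H$.

Lemma 1 applies to step 3. The failure of $\mathcal G_1$ costs at most $\sqrt K$ in expectation, so we condition on the data of step 3 and assume $\mathcal G_1$. For $K\ge K_0(\sigma)$, rounding $1/(8m\sigma)$ down to a power of two gives a candidate. Hence

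$$1\le\hat\sigma\le48\sigma m^{1-p/2},\qquad m=O(\log K/\log\log K). \tag{10}$$

*Estimation error.* In phase $l$, put $\Delta_a=\hat\phi_a-\phi_{\nu_a}\phi_F$ and $\mathcal E=\|\Delta_a\|_\omega+\|\Delta_b\|_\omega$. The objective in step 4 is at most $\mathcal E$ at $(\nu_a,\nu_b)$, and so also at the minimizer $(\tilde\nu,\tilde\nu')$. Characteristic functions are bounded by $1$, so

$$\big\|\phi_F\,(\phi_{\nu_a*\tilde\nu'}-\phi_{\nu_b*\tilde\nu})\big\|_\omega\le2\mathcal E.$$

By Lemma 1, $|\phi_F|\ge1/2$ at the frequencies used. Both convolutions are supported in $[-2,2]$, and their means differ by $\mu_a-\mu_b-\hat g_a$. Item 3 of Lemma 6 therefore gives

$$|\hat g_a-(\mu_a-\mu_b)|\le4\mathcal E+8/K. \tag{11}$$

For $\theta=j\omega$, the error $\Delta_a(\theta)$ is an average of $N_l$ independent centered variables bounded by $2$, with variance at most $u(\theta)$. Since $\omega$ is a candidate, $N_lu(\theta)\ge1$. Expanding the fourth power gives

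$$\mathbb E|\Delta_a(\theta)|^4\le\frac{4u(\theta)}{N_l^3}+\frac{3u(\theta)^2}{N_l^2}\le\frac{7j^4u(\omega)^2}{N_l^2}.$$

By Minkowski's inequality, $\mathbb E\|\Delta_a\|_\omega^4\le C\hat\sigma^4/N_l^2$. Let $e_l$ be the largest error in (11) among the active arms, with $e_l=0$ if phase $l$ is not completed. Completed phases have $N_l\le K$, so

$$\mathbb Ee_l^4\le Cd\hat\sigma^4/N_l^2. \tag{12}$$

*Regret.* The best active arm can be removed in phase $l$ only if $2e_l>\tau_l$. The empirically best arm survives and is at most $2e_l$ worse. Thus the best active mean decreases by at most

$$2e_l\,\mathbf 1\{2e_l>\tau_l\}\le16e_l^4/\tau_l^3.$$

Every surviving arm is within $\tau_l+2e_l$ of the best active mean. By (12), the expected regret of the bandit is at most

$$\begin{aligned}&2(d+1)N_0+\sum_{l:\,N_l\le K}\mathbb E\Big[\frac{16Ke_l^4}{\tau_l^3}+dN_{l+1}(\tau_l+2e_l)\Big]\\&\qquad\le Cd\sqrt K+Cd^{5/4}\hat\sigma\sum_{l:\,N_l\le K}(KN_l)^{1/4}\le Cd^{5/4}\hat\sigma\sqrt K.\end{aligned}$$

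Substituting (10) proves the theorem. $\square$

## APPENDIX D
### PROOF OF THEOREM 3

We use the following form of the testing argument of [4].

*Lemma 3:* Suppose that $\mu(\nu_1)-\mu(\nu_0)=g>0$ and $\mathrm{KL}(\nu_0*F\,\|\,\nu_1*F)\le1/(8N)$. Then every algorithm has expected regret at least $Tg/4$ on some communicating MDP with known transitions and reward laws in $\{\nu_0,\nu_1\}$.

*Proof:* Let all actions move along the same deterministic cycle through the $S$ states, so each state is visited $NA$ times. Independently in each state, give the law $\nu_1$ to one uniformly random action and $\nu_0$ to the others.

Fix a state $s$ and the choices in the other states. Let $M_a$ count the plays of $a$ at $s$. Let $\mathbb E_a$ refer to the MDP in which $a$ is the good action at $s$, and $\mathbb E_0$ to the MDP with no good action there. The chain rule and Pinsker's inequality give

$$\mathbb E_aM_a\le\mathbb E_0M_a+NA\sqrt{\mathbb E_0M_a/(16N)}.$$

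By Jensen's inequality, the average over $a$ is at most $N+NA/4\le3NA/4$. Each state therefore contributes at least $gNA/4$ to the average regret. $\square$

For $S=1$ this is a bandit, and it embeds in an episodic MDP of any size by making the other states unreachable.

### A. THE NOISE

Let $B\ge\max\{\sigma,2\}$, to be chosen below, and let $w=(\sigma/B)^p/96$. We use a law $G$ and a law $\lambda$ on $[B/2,B]$ such that, as measures,

$$\lambda*G\le G/w. \tag{13}$$

Take $G(\{lB\})=(1-w)w^l$ for $l=0,1,\dots$, and $\lambda=\delta_B$. Then (13) holds. For $\xi,\xi'\sim G$ we have $\mathbb P(\xi\ne\xi')\le2w$ and $\mathbb E(\xi-\xi')^2\le3wB^2$. Hence

$$\mathbb E\min\{1,(\xi-\xi')^2/x^2\}\le3w\min\{1,B^2/x^2\}\le\tfrac1{32}(\sigma/x)^p, \tag{14}$$

and $G\in\mathcal F(p,\sigma)$.

For the last statement of the theorem, let $G$ be the given law and let $\lambda$ be uniform on $[B/2,B]$. The density of $\lambda*G$ is at most $2/B$ everywhere. For $|x|>2B$, it is at most a constant times the density of $G$. Thus (13) holds with $w=c_GB^{-p}$ for some $0<c_G\le1/96$. The argument below then applies with $\sigma=1$ and constants depending on $G$.

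Put $\eta=\sqrt{w/(32N)}$. In each case we construct two reward laws whose means differ by at least $\eta B/2$, and whose observed laws have divergence at most $4\eta^2/w=1/(8N)$. Lemma 3 then gives

$$\mathbb E\mathcal R_T\ge T\eta B/8\ge c\sqrt{\sigma^pSAT}\,B^{1-p/2}. \tag{15}$$

### B. UNBOUNDED REWARDS

Take $F=G$, $\nu_0=\delta_0$ and $\nu_1=(1-\eta)\delta_0+\eta\lambda$. The density $\varrho=d(\lambda*F)/dF$ satisfies $\varrho\le1/w$ and $\int\varrho\,dF=1$. Bounding KL by the chi-square divergence gives

$$\mathrm{KL}(\nu_0*F\,\|\,\nu_1*F)\le\int\frac{\eta^2(\varrho-1)^2}{1-\eta}\,dF\le\frac{2\eta^2}w.$$

For $\mathcal C_q$, choose $B=(N/\sigma^p)^{1/(2q-p)}$. Then $\eta B^q\le1$, so $\nu_1\in\mathcal C_q$.

For $\mathcal C_\infty$, choose $B=\frac12\log N$. Then $\eta B^l\le e^{-B}B^l/2\le l!/2$, so $\nu_1\in\mathcal C_\infty$.

Substituting these values in (15) gives the first two lines of (6).

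### C. BOUNDED REWARDS

The law $\lambda$ is no longer available as part of a reward. We replace it by a signed measure on $[0,1]$ with the same low-order moments, and smooth the noise so that the replacement is hard to detect.

*A smoothing density.* Let $s(x)=\sin x/x=\frac12\int_{-1}^1e^{itx}dt$. Differentiating under the integral and integrating by parts gives, for every $l\ge0$,

$$|s^{(l)}(x)|\le\min\{1,2/|x|\}\le3/(1+|x|).$$

Let $\kappa$ be the probability density proportional to $s(x/4)^4+s(x/4-\pi/2)^4$. The product rule gives $4^l$ terms for the $l$-th derivative of each fourth power, and the chain rule gives a factor $4^{-l}$. Together with $\sin^4+\cos^4\ge1/2$, this yields

$$\kappa(x)\ge c(1+|x|)^{-4},\qquad|\kappa^{(l)}(x)|\le C(1+|x|)^{-4}\quad\text{for all }l\ge0. \tag{16}$$

In particular, $\kappa$ has finite variance.

Take $F=\kappa*G$. Convolution preserves (13), so again $\varrho=d(\lambda*F)/dF\le1/w$. For the geometric $G$, combine (14) with $\min\{1,(a+b)^2\}\le2\min\{1,a^2\}+2b^2$. This shows that $F\in\mathcal F(p,\sigma)$ whenever $\sigma^2\ge\sigma_0^2:=\max\{1,64\operatorname{Var}(\kappa)\}$.

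*Matching moments.* Let $J=\lceil3B\rceil$, and let $L_1,\dots,L_J$ be the Lagrange basis polynomials for the nodes $x_j=j/J$. Define

$$\tilde\lambda=\sum_{j=1}^J\Big(\int L_j\,d\lambda\Big)\delta_{x_j}.$$

This signed measure has the same mass and mean as $\lambda$. Since $|L_j|\le(BJ)^{J-1}$ on $[B/2,B]$, its total variation is at most $(BJ)^J$.

Apply the Lagrange remainder formula to $y\mapsto\kappa(x-y)$ and use (16). For large $B$ and all $x$,

$$\big|((\tilde\lambda-\lambda)*\kappa)(x)\big|\le\frac{B^J}{J!}\sup_{0\le y\le B}|\kappa^{(J)}(x-y)|\le C\Big(\frac e3\Big)^{3B}(1+B)^4\kappa(x)\le\kappa(x).$$

Convolving with $G$ gives

$$|(\tilde\lambda-\lambda)*F|\le F. \tag{17}$$

*The reward laws.* Choose $B=\log N/(20\log\log N)$. For large $N$ we have $1+(BJ)^J\le\sqrt N$. The signed measure $\zeta=\eta(\tilde\lambda-\delta_0)$ then has mass zero and total variation at most $1$. Its positive and negative parts $\zeta^\pm$ have a common mass $z\le1/2$. Put

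$$\nu_1=\zeta^++(1-z)\delta_0,\qquad\nu_0=\zeta^-+(1-z)\delta_0.$$

These are probability laws on $[0,1]$, and their means differ by $\eta\mu(\lambda)\ge\eta B/2$. We have $\nu_1*F\ge F/2$, and (17) gives $|\zeta*F|\le\eta(\varrho+2)F$. Therefore

$$\mathrm{KL}(\nu_0*F\,\|\,\nu_1*F)\le2\eta^2\int(\varrho+2)^2dF\le2\eta^2\Big(\frac1w+8\Big)\le\frac{4\eta^2}w.$$

Now (15) gives the third line of (6). $\square$

## APPENDIX E
### TECHNICAL LEMMAS

*Lemma 4:* Let $\nu\in\mathcal C_q$ and $\theta>0$.

1. $|\phi_\nu(\theta)-1|\le\theta$ and $1-|\phi_\nu(\theta)\phi_F(\theta)|^2\le u(\theta)$.
2. $u(j\theta)\le j^2u(\theta)$ for every integer $j\ge1$.
3. If $F\in\mathcal F(p,\sigma)$, $p\le\bar q$ and $\theta\le1/\sigma$, then $|\phi_F(\theta)|^2\ge3/4$ and $u(\theta)\le3(\sigma\theta)^p$.

*Proof:* The first inequality follows from $\mathbb E|X|\le1$. Also,

$$1-|\phi_\nu(\theta)|^2\le\mathbb E|e^{i\theta X}-1|^2\le\mathbb E\min\{4,\theta^2X^2\}\le2\theta^{\bar q}.$$

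Item 1 follows because $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$.

Next, $1-|\phi_F(\theta)|^2=2\mathbb E\sin^2(\theta(\xi-\xi')/2)$. Item 2 follows from $|\sin jx|\le j|\sin x|$ and $\bar q\le2$. By (2), the same expression is at most $(\sigma\theta)^p/4$ when $\theta\le1/\sigma$. Since $\theta^{\bar q}\le(\sigma\theta)^p$, item 3 follows. $\square$

*Lemma 5:* The weights satisfy $c_0=0$ and $\sum_j|c_j|\le4$. If $P(\theta)=\sum_{l\le2k+1}a_l(i\theta)^l$ has real coefficients $a_l$, then $\mathcal D_\omega P=a_1$.

*Proof:* Put $\Gamma(x)=Q(\sin^2(x/2))$. Since $f(1-z)=-f(z)$, we have $\Gamma(\pi-x)=-\Gamma(x)$, and hence $c_0=0$.

The derivative $Q'$ on $[0,1]$ is a convex combination of difference quotients of $f$, so $|Q'|\le6$ and $|\Gamma'(x)|\le3|\sin x|$. Parseval's identity gives $\sum_jj^2c_j^2\le9$. By the Cauchy–Schwarz inequality, $\sum_j|c_j|\le3\pi/\sqrt6<4$.

Since $f(l/m)=1$ for $l\le k$, we have $Q(z)=1+O(z^{k+1})$ and $\Gamma(x)=1+O(x^{2k+2})$. Thus $\sum_jc_j=1$ and $\sum_jc_jj^{2l}=0$ for $1\le l\le k$. Finally, $\operatorname{Im}P(\theta)/\theta$ is an even polynomial of degree at most $2k$ with constant term $a_1$. $\square$

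*Lemma 6:* Let $m\omega\le1/8$. For $\nu,\bar\nu\in\mathcal C_q$, put $h=\phi_\nu/\phi_{\bar\nu}$.

1. If $q<\infty$ and $k=\lceil q\rceil$, then $|\mathcal D_\omega h-\mu(\nu)+\mu(\bar\nu)|\le C_q\omega^{q-1}$.
2. If $q=\infty$, then $|\mathcal D_\omega h-\mu(\nu)+\mu(\bar\nu)|\le48\cdot4^{-k}$.
3. Every law $\nu'$ on $[-2,2]$ satisfies $|\mathcal D_\omega\phi_{\nu'}-\mu(\nu')|\le4/(2k)!$.

*Proof:* In each case we approximate the function by a polynomial $P$ as in Lemma 5, whose coefficient $a_1$ is the required mean or difference of means. The error is then at most four times the supremum, over $0<\theta\le m\omega$, of the approximation error divided by $\theta$.

For item 1, let $r=\lceil q\rceil-1$. The remainder of the degree-$r$ Taylor expansion of $e^{ix}$ is at most $2\min\{|x|^r,|x|^{r+1}\}\le2|x|^q$. Hence $\phi_\nu$ and $\phi_{\bar\nu}$ are within $2\theta^q$ of their degree-$r$ Taylor polynomials $P_\nu$ and $P_{\bar\nu}$, whose coefficients are bounded by $1$.

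Let $P$ be the degree-$r$ Taylor polynomial of $P_\nu/P_{\bar\nu}$. Since $P_{\bar\nu}(0)=1$, its coefficients are bounded by $C_q$, and $|P_\nu-PP_{\bar\nu}|\le C_q\theta^{r+1}$. It follows that $|\phi_\nu-P\phi_{\bar\nu}|\le C_q\theta^q$. Dividing by $|\phi_{\bar\nu}|\ge7/8$ gives $|h-P|\le C_q\theta^q$. This proves item 1, because $m$ depends only on $q$.

For item 2, both characteristic functions are analytic on $|z|<1$. On $|z|\le1/4$, they differ from $1$ by at most $|z|+\frac12\sum_{l\ge2}|z|^l\le1/2$. So $|h|\le3$ there, and the $l$-th Taylor coefficient of $h$ has modulus at most $3\cdot4^l$. The Taylor polynomial $P$ of degree $2k+1$ therefore satisfies

$$|h(\theta)-P(\theta)|/\theta\le24(4\theta)^{2k+1}\le12\cdot4^{-k}.$$

For item 3, the Taylor polynomial of $\phi_{\nu'}$ of degree $2k+1$ has remainder at most $(2\theta)^{2k+2}/(2k+2)!\le\theta/(2k)!$. $\square$
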